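# A Short Proof of the Model Information Rate Identity for Generative Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

The model information of a diffusion model is the mutual information between a randomly trained model and one of its samples. Pai et al. (2026) compute it through an identity stating that it decays under noising at a rate given by the mean squared gap between the model score and the ensemble score. We prove this identity with Bayes' rule and two elementary bounds on the logarithm. The proof uses no differential equation for the density, no integration by parts, and no exchange of a time derivative with an expectation. It needs no moment assumption and gives an error bound that is uniform over all ensembles. We also derive the linear-Gaussian scaling law of Pai et al. from a single determinant expansion, without the Marchenko–Pastur theorem.

## 1 Introduction

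A diffusion model trained on a finite dataset carries traces of that dataset into its samples. Pai et al. (2026) measure these traces by the *model information* and use it to predict memorization and sample quality. Their main theoretical result, Proposition 3.1 of their paper, expresses the time derivative of model information through scores. The shape of their scaling law comes from a second result, an asymptotic formula for a linear-Gaussian model (their Propositions C.1 and C.2).

The rate identity is a relative of de Bruijn's identity and the I-MMSE relation. Such identities are quick to derive formally, and most of the work in a rigorous proof goes into justifying the derivation. One must dominate the time derivative of a log-density, control boundary terms, or first prove a low signal-to-noise expansion. This suggests a question: *can the identity be proved without differentiating the density in time?*

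**Our contributions.** We show that it can. The ratio of the densities at two noise levels is a conditional average of $e^W$, where $W$ is an explicit quadratic function of two standard Gaussian vectors. Its logarithm therefore lies between the averages of $W$ and of $e^W-1$, and these agree to second order. We obtain:

1. The rate identity for every ensemble with finite model information, with a uniform remainder (Section 3). The complete proof is Appendix A.
2. The linear-Gaussian scaling law, with its two branches arising from one endpoint of a scalar minimization (Section 4). The complete proof is Appendix B.

The two proofs are independent, and neither uses a result of Pai et al. The limiting formulas are known, and our contribution is the route to them. Section 5 says which ingredients are borrowed.

## 2 Generative Diffusion Models

Let $f$ and $g$ be continuous on a time interval starting at $0$. The forward process $dX_t=f(t)X_t\,dt+g(t)\,dB_t$ in $\mathbb R^d$ has the same marginals as $\alpha_tX_0+\sigma_t\epsilon$, where $\epsilon\sim\mathcal N(0,I_d)$ is independent of $X_0$ and

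$$
\alpha_t=\exp\int_0^t f(u)\,du,\qquad \sigma_t^2=\alpha_t^2\int_0^t\frac{g(u)^2}{\alpha_u^2}\,du .
$$

We work on the interval $\mathcal T=\{t:\sigma_t>0\}$ and write $a_t=\alpha_t/\sigma_t$. Differentiating $a_t^{-2}=\int_0^t g(u)^2\alpha_u^{-2}\,du$ gives

$$
\frac{\dot a_t}{a_t}=-\frac{g(t)^2}{2\sigma_t^2}. \tag{1}
$$

Only marginals matter below. For $X\sim\mu$ we may therefore set $X_t=\alpha_tX+\sigma_t\epsilon$ with the *same* $\epsilon$ at all times. If $\gamma$ is the standard Gaussian density, then $X_t$ has the positive density

$$
p_t^\mu(y)=\sigma_t^{-d}\int\gamma\Big(\frac{y-\alpha_tx}{\sigma_t}\Big)\,\mu(dx). \tag{2}
$$

Since $\nabla\gamma(z)=-z\gamma(z)$ is bounded, we can take the gradient in $y$ under the integral. Dividing by $p_t^\mu$ gives Tweedie's formula,

$$
\sigma_t\nabla\log p_t^\mu(X_t)=-\mathbb E[\epsilon\mid X_t]. \tag{3}
$$

## 3 Model Information

A learned model is a random probability measure $\Phi\sim\Pi$ on $\mathbb R^d$. Draw $\hat X$ from $\Phi$, and let $\hat X_t=\alpha_t\hat X+\sigma_t\epsilon$ with $\epsilon$ independent of $(\Phi,\hat X)$. Write $\bar\phi$ for the unconditional law of $\hat X$, so that $\bar p_t:=p_t^{\bar\phi}=\mathbb E[p_t^\Phi]$ is the ensemble density. The model information is

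$$
I_{\mathrm m}(t):=I(\Phi;\hat X_t)=\mathbb E[\iota_t]\in[0,\infty],\qquad \iota_t:=\log\frac{p_t^\Phi(\hat X_t)}{\bar p_t(\hat X_t)} .
$$

The expectation is well defined because $\mathbb E[e^{-\iota_t}]=1$. The mean squared score gap is

$$
J(t):=\mathbb E\big\|\nabla\log p_t^\Phi(\hat X_t)-\nabla\log\bar p_t(\hat X_t)\big\|^2 .
$$

Throughout, $C_d=2^{8+d/2}$.

> **Proposition 3.1.** For every $\Pi$ we have $J(t)\le d/\sigma_t^2$, and $I_{\mathrm m}$ is either infinite on all of $\mathcal T$ or finite on all of $\mathcal T$. In the finite case, at every $t\in\mathcal T$,
> $$\dot I_{\mathrm m}(t)=-\frac{g(t)^2}{2}\,J(t). \tag{4}$$
> More precisely, if $s,t\in\mathcal T$ and $h:=a_s/a_t-1$ satisfies $|h|\le 1/16$, then
> $$\big|I_{\mathrm m}(s)-I_{\mathrm m}(t)-h(1+h)\,\sigma_t^2J(t)\big|\le C_dh^2. \tag{5}$$

*Proof.* The argument is given in Appendix A. ∎

### 3.1 Properties of Model Information

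Pai et al. state (4) for ensembles in which each model has a finite second moment. Proposition 3.1 drops this hypothesis. Finiteness of $I_{\mathrm m}$ is implicit in their statement, since otherwise there is no derivative. It holds, for example, when $\bar\phi$ has a finite second moment, because then $I_{\mathrm m}(t)\le I(\hat X;\hat X_t)\le a_t^2\,\mathbb E\|\hat X\|^2/2$.

The infinite case can occur even under their hypothesis. Take $\Phi=\delta_X$, where $X$ is integer-valued with infinite entropy. Then $X$ is determined by $\hat X_t$ together with the nearest integer to $\epsilon/a_t$. That integer has finite entropy, so $I_{\mathrm m}(t)=\infty$.

In the finite case the derivative in (4) is locally bounded. We can thus integrate it to obtain the formula used for estimation:

$$
I_{\mathrm m}(t)-I_{\mathrm m}(T)=\frac12\int_t^T g(u)^2J(u)\,du,\qquad t,T\in\mathcal T .
$$

## 4 A Scaling Law for Model Information

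**The linear-Gaussian model.** Let $Z$ be a $d\times N$ matrix of independent standard Gaussians, whose columns are the training data, and let $S=ZZ^\top/N$. A noised sample from the learned model has law $Y\mid S\sim\mathcal N(0,S+\rho I_d)$, where $\rho>0$. Put $I_\rho(N,d)=I(S;Y)$ and $\ell=\frac12\log(1/\rho)$. For $0\le\kappa\le\min(1,\eta)$ define, with $0\log0=0$,

$$
G_\ell(\eta,\kappa)=\ell(1-\kappa)+\tfrac12\Big[\kappa\log\kappa+(1-\kappa)\log(1-\kappa)+\kappa+(\eta-\kappa)\log\Big(1-\frac\kappa\eta\Big)\Big].
$$

> **Proposition 4.1.** Fix $\rho>0$, and let $N,d\to\infty$ with $N/d\to\eta\in(0,\infty)$. Then
> $$\frac{I_\rho(N,d)}{d}\longrightarrow\mathcal I_\rho(\eta):=\tfrac12\log(1+\rho)+\min_{0\le\kappa\le\min(1,\eta)}G_\ell(\eta,\kappa). \tag{6}$$
> As $\rho\to0$ with $\eta$ fixed, $\mathcal I_\rho(\eta)=G_\ell(\eta,\min(1,\eta))+o(1)$. Explicitly,
> $$\mathcal I_\rho(\eta)=o(1)+\begin{cases}\ell(1-\eta)+\frac12\big[\eta\log\eta+\eta+(1-\eta)\log(1-\eta)\big],&\eta<1,\\[3pt] \frac12\big[1+(\eta-1)\log(1-\eta^{-1})\big],&\eta\ge1.\end{cases} \tag{7}$$

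*Proof.* The argument is given in Appendix B. ∎

Equation (7) is the profile on which Pai et al. build their scaling law. Our proof also covers $\eta=1$, which their Proposition C.2 excludes. They write the limit (6) as a Marchenko–Pastur integral, and Appendix B.4 checks that the two expressions agree. Their fit of this profile to neural networks is an empirical finding, which we do not revisit.

## 5 Related work

**Information-theoretic identities for diffusion.** Pai et al. derive (4) from the Fokker–Planck equation and its adjoint, assuming the conditions needed to differentiate under the integral and integrate by parts. Related relative-entropy formulas appear in Verdú (2010), Wibisono et al. (2017), and Klartag and Ordentlich (2024), and Franzese et al. (2024) use Girsanov's theorem.

One can also obtain (4) by subtracting two instances of de Bruijn's identity (Stam, 1959) or of the I-MMSE relation (Guo et al., 2005), as Pan et al. (2026) do for feature information. This moves the analysis into the cited identity. The incremental-channel proof of I-MMSE rests on a separate low signal-to-noise expansion. The proofs of de Bruijn's identity without moments (Gavalakis and Kontoyiannis, 2025; El Fartass et al., 2026) use the heat equation, a domination argument, and integration by parts. Wu and Verdú (2012) treat I-MMSE without a variance assumption, including the analogue of our finiteness dichotomy.

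**Pathwise and posterior methods.** The closest proof to ours, and the shortest earlier calculation we know, is that of Han and Song (2015). We take from them the idea of holding the signal and noise fixed while the noise level varies. They differentiate under two nested integrals and justify both exchanges in appendices, assuming finite variance.

Our other ingredients are also classical. Resampling from the posterior underlies the Nishimori identity (see Lelarge and Miolane, 2019). Writing a ratio of normalizing constants as an average of $e^W$ is the perturbation formula of Zwanzig (1954), and its Jensen lower bound is the Gibbs–Bogoliubov inequality. Guo et al. (2011) control posterior moments of arbitrary inputs through the noise.

What we have not seen before is the combination. When $W$ is written in terms of the original and resampled noise, its size is controlled independently of the signal law, and the two elementary bounds determine the derivative on their own. Both exchanges of Han and Song then disappear, along with the moment assumption.

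**Scaling laws and Wishart determinants.** The limiting log-determinant in Section 4 is known from wireless communications (Verdú and Shamai, 1999). Jensen's bound through the expected determinant appears in Grant (2002), and capacity bounds through principal minors appear in Zhang et al. (2005). We use these devices and observe that one term of the expansion suffices. The scale-mixture representation in Appendix B.1 is taken from Pai et al.

## 6 Conclusion

The rate identity for model information follows from resampling the noise and bounding a logarithm on both sides. The linear-Gaussian law follows from the largest term in an expansion by principal minors. We have not optimized $C_d$. Its best growth in $d$ would determine how useful (5) is for bounding quadrature error in high dimensions.

## A Computing the Model Information

Fix $s,t\in\mathcal T$ such that $h=a_s/a_t-1$ satisfies $|h|\le1/16$. We first compare these two noise levels for a single law, and then apply the comparison to the model and to the ensemble.

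### A.1 Comparing Two Noise Levels

> **Lemma A.1.** Let $\mu$ be any probability measure on $\mathbb R^d$, let $X\sim\mu$, and set
> $$\Delta^\mu=\log\frac{\sigma_s^d\,p_s^\mu(X_s)}{\sigma_t^d\,p_t^\mu(X_t)},\qquad v=\mathbb E\big\|\mathbb E[\epsilon\mid X_t]\big\|^2 .$$
> Then $\mathbb E|\Delta^\mu|\le2^{d/2}$ and $\;0\le\mathbb E[\Delta^\mu]-h(1+h)(v-d)\le C_dh^2$.

*Proof.* Given $(X,\epsilon)$, draw $X'$ from the posterior law of $X$ given $X_t$. This law is proportional to $\gamma\big(\epsilon+a_t(X-x)\big)\mu(dx)$. The corresponding noise is

$$
\epsilon'=\frac{X_t-\alpha_tX'}{\sigma_t}=\epsilon+a_t(X-X').
$$

Given $X_t$, the vectors $\epsilon$ and $\epsilon'$ are independent and identically distributed. Hence $\epsilon'$ is standard Gaussian and $\mathbb E\langle\epsilon,\epsilon'\rangle=v$.

Since $\epsilon+a_s(X-X')=\epsilon'+h(\epsilon'-\epsilon)$, formula (2) gives

$$
e^{\Delta^\mu}=\frac{\int\gamma(\epsilon+a_s(X-x))\,\mu(dx)}{\int\gamma(\epsilon+a_t(X-x))\,\mu(dx)}
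=\mathbb E\left[\frac{\gamma(\epsilon'+h(\epsilon'-\epsilon))}{\gamma(\epsilon')}\,\middle|\,X,\epsilon\right]
=\mathbb E[e^W\mid X,\epsilon],
$$

where

$$
W=h\langle\epsilon',\epsilon-\epsilon'\rangle-\tfrac{h^2}{2}\|\epsilon-\epsilon'\|^2,\qquad\text{so that}\qquad\mathbb E[W]=h(1+h)(v-d).
$$

Jensen's inequality and $\log x\le x-1$ now yield

$$
\mathbb E[W\mid X,\epsilon]\;\le\;\Delta^\mu\;\le\;\mathbb E[e^W-1\mid X,\epsilon]. \tag{8}
$$

It remains to see that both sides are integrable and close to each other. Put $Q=\|\epsilon\|^2+\|\epsilon'\|^2$. By Cauchy–Schwarz,

$$
|W|\le(\sqrt2\,|h|+h^2)\,Q\le16|h|\cdot\frac Q8,\qquad \mathbb E[e^{Q/8}]\le\mathbb E[e^{\|\epsilon\|^2/4}]=2^{d/2}.
$$

As $16|h|\le1$, the exponential series shows that $|W|$ and $|e^W-1|$ are at most $e^{Q/8}$, and that $e^W-1-W\le(16h)^2e^{Q/8}$. Both claims follow by taking expectations in (8). ∎

### A.2 The Model Information Rate

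*Proof of Proposition 3.1.* Let $u=\mathbb E[\epsilon\mid\hat X_t,\Phi]$ and $\bar u=\mathbb E[\epsilon\mid\hat X_t]$. By (3), these are $-\sigma_t$ times the model score and the ensemble score at $\hat X_t$. Since $\bar u=\mathbb E[u\mid\hat X_t]$,

$$
\sigma_t^2J(t)=\mathbb E\|u-\bar u\|^2=\mathbb E\|u\|^2-\mathbb E\|\bar u\|^2\le d .
$$

We have $\iota_s-\iota_t=\Delta^\Phi-\Delta^{\bar\phi}$, with both terms evaluated at $(\hat X,\epsilon)$. Apply Lemma A.1 once conditionally on $\Phi$, with $\mu=\Phi$, and once with $\mu=\bar\phi$. Its bounds do not depend on $\mu$, so we may average the first application over $\Phi$ and subtract the second. Thus $\iota_s-\iota_t$ is integrable and

$$
\big|\mathbb E[\iota_s-\iota_t]-h(1+h)\,\sigma_t^2J(t)\big|\le C_dh^2 .
$$

Integrability shows that finiteness of $I_{\mathrm m}$ is locally constant on the interval $\mathcal T$, and hence constant. In the finite case the last display is (5). Divide it by $|s-t|$ and let $s\to t$. By (1), $h/(s-t)\to-g(t)^2/(2\sigma_t^2)$, which proves (4). ∎

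## B A Linear-Gaussian Model

Writing $H$ for differential entropy, we have

$$
I_\rho(N,d)=H[Y]-\tfrac d2\log(2\pi e)-\tfrac12\mathbb E\log\det(S+\rho I_d). \tag{9}
$$

We estimate the two unknown terms in turn. For both we use

$$
\mathbb E\log\chi_n^2\ge\log n-2/n, \tag{10}
$$

which follows from $\mathbb E\log\chi_n^2=\log2+\psi(n/2)$ and the standard digamma bound $\psi(x)\ge\log x-1/x$.

### B.1 The Marginal Entropy

Realize $Y=Z\xi/\sqrt N+\sqrt\rho\,\epsilon$, with $\xi\sim\mathcal N(0,I_N)$ independent of $(Z,\epsilon)$. Given $\xi$, the vector $Y$ is $\mathcal N(0,(U+\rho)I_d)$, where $U=\|\xi\|^2/N$. Concavity of the logarithm and (10) give

$$
\mathbb E\log\frac{U+\rho}{1+\rho}\ge\frac{\mathbb E\log U}{1+\rho}\ge-\frac2N .
$$

Now $H[Y]\ge H[Y\mid\xi]$, and $H[Y]$ is at most the entropy of a Gaussian with the same covariance $(1+\rho)I_d$. Therefore

$$
-\frac dN\le H[Y]-\frac d2\log\big(2\pi e(1+\rho)\big)\le0. \tag{11}
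$$

### B.2 The Determinant

Expand in principal minors:

$$
\det(S+\rho I_d)=\sum_{A\subseteq\{1,\dots,d\}}\rho^{\,d-|A|}\det S_A .
$$

Minors of size greater than $N$ vanish. For $|A|=k\le N$, Gram–Schmidt on the corresponding rows of $Z$ writes $\det S_A$ as a product of independent variables $\chi^2_{N-j}/N$, for $j=0,\dots,k-1$. The minors of size $k$ thus contribute, in expectation,

$$
w_k=\binom dk\rho^{\,d-k}\prod_{j=0}^{k-1}\Big(1-\frac jN\Big),\qquad0\le k\le\min(N,d).
$$

Jensen's inequality bounds $\mathbb E\log\det(S+\rho I_d)$ above by $\log\sum_kw_k$. For a lower bound, keep only the minors of size $k$, and bound their arithmetic mean below by their geometric mean. By (10),

$$
\mathbb E\log\det(S+\rho I_d)\ge\log\Big[\binom dk\rho^{\,d-k}\Big]+\mathbb E\log\det S_{\{1,\dots,k\}}\ge\log w_k-\sum_{j=0}^{k-1}\frac2{N-j}.
$$

Together these bounds give

$$
-2(1+\log N)\le\mathbb E\log\det(S+\rho I_d)-\max_k\log w_k\le\log(N+1). \tag{12}
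$$

### B.3 Asymptotic Behavior

*Proof of Proposition 4.1.* Stirling's formula gives, uniformly in $k$,

$$
\log w_k=-2d\,G_\ell(N/d,k/d)+O(\log(N+d)).
$$

Substituting this and (11)–(12) into (9), we obtain

$$
\frac{I_\rho(N,d)}d=\tfrac12\log(1+\rho)+\min_kG_\ell(N/d,k/d)+O\Big(\frac1N+\frac{\log(N+d)}d\Big).
$$

Since $G_\ell$ is jointly continuous, this proves (6).

For (7), put $\kappa_0=\min(1,\eta)$ and write

$$
G_\ell(\eta,\kappa)-G_\ell(\eta,\kappa_0)=\ell(\kappa_0-\kappa)+G_0(\eta,\kappa)-G_0(\eta,\kappa_0).
$$

The function $G_0(\eta,\cdot)$ is continuous and bounded. Outside any fixed neighborhood of $\kappa_0$, the right side is positive once $\ell$ is large. Inside a small neighborhood, it is bounded below by a quantity close to zero. At $\kappa_0$ it vanishes. Its minimum therefore tends to $0$ as $\ell\to\infty$. Finally $\log(1+\rho)\to0$, and evaluating $G_\ell$ at $\kappa_0$ gives (7). ∎

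### B.4 Agreement with the Marchenko–Pastur Form

This subsection is not needed for Proposition 4.1. Let $\mu_\eta$ be the Marchenko–Pastur distribution with mean $1$ and variance $1/\eta$. Proposition C.1 of Pai et al. gives the limit in (6) as $\frac12\big[\log(1+\rho)-\int\log(\lambda+\rho)\,d\mu_\eta\big]$. To recover this form, we must show that

$$
L(\rho):=-2\min_\kappa G_\ell(\eta,\kappa)=\int\log(\lambda+\rho)\,d\mu_\eta(\lambda).
$$

We use one fact about this explicit distribution (Bai and Silverstein, 2010, Lemma 3.11): for $\rho>0$, the integral $\int(\lambda+\rho)^{-1}d\mu_\eta$ is the unique positive root $m$ of

$$
\rho m^2+(\eta\rho+\eta-1)m=\eta. \tag{13}
$$

The derivative

$$
2\,\partial_\kappa G_\ell=\log\frac{\rho\kappa}{(1-\kappa)(1-\kappa/\eta)}
$$

increases from $-\infty$ to $+\infty$ on $(0,\kappa_0)$. The minimizer $\kappa_*$ is therefore interior, depends smoothly on $\rho$, and solves $\rho\kappa_*=(1-\kappa_*)(1-\kappa_*/\eta)$. Hence $L'(\rho)=(1-\kappa_*)/\rho>0$, and substituting $\kappa_*=1-\rho L'(\rho)$ shows that $L'(\rho)$ solves (13).

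The two sides of the claimed equality thus have the same derivative. Both are $\log\rho+o(1)$ as $\rho\to\infty$. For $L$, this follows from the endpoint argument of Appendix B.3, applied at $\kappa=0$. The two sides are therefore equal. ∎
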